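# On Bounded Adversaries and the Onset of the Curse of Dimensionality in Random Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional data is hard to make $k$-anonymous without a heavy loss of information. A standard response is to guard only against adversaries who know at most $m$ of the $d$ attributes, by asking each generalized record to cover $k$ true records on every set of $m$ attributes. We determine how much this saves on random data with $N$ records, independent entries, fixed $k$, and $\log N\ll d\le N^{O(1)}$.

Suppose that each attribute is cut into a fixed number $q$ of equally likely ranges, and that cells may be suppressed. With high probability, for all but at most one value of $m$, either nothing has to be suppressed or the optimal suppression is *exactly* that needed against an adversary who knows all $d$ attributes. The fraction of cells kept drops from $1$ to $q^{1-k}+o(1)$ where $Nq^{-m}$ crosses $m\ln(ed/m)$. When continuous values may be generalized to arbitrary intervals, the optimal mean probability mass of the intervals is $\min\{N^{-1/m},(k-1)/(k+1)\}+o(1)$.

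Both results rest on one structural fact, which also holds for an arbitrary binary table with independent noise of constant rate. If a generalized record is informative on a constant fraction of the attributes, then $O(\log N)$ attributes already exclude every record that all $d$ of them exclude.

## 1 Introduction

Tables of personal data often have thousands of attributes, and any of them may be known to somebody. This is a serious obstacle to $k$-anonymity [14]. Aggarwal [1] showed that, as the dimensionality grows, randomly placed ranges around a record almost never contain a second record, and even optimized groups have nearly the diameter of the whole data set. He attributed this to the exponentially many combinations of attributes available for inference attacks. His analysis, however, always uses all $d$ attributes at once. There are thus two adversaries to compare:

- The *unbounded* adversary may use every attribute. Protection against this adversary is ordinary $k$-anonymity.

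- The *bounded* adversary may use any combination of at most $m$ attributes, and the publisher does not know which. This is the premise of $k^m$-anonymity [15] and LKC-privacy [12], which are among the standard ways of coping with the curse [17].

We ask how large $m$ must be before the whole cost of the unbounded adversary is incurred. One might expect the cost to climb gradually as $m$ goes from about $\log N$ to $d$, since the publisher may hide a record among different companions on different combinations. We will see that this freedom is essentially worthless for random data. All results concern independent entries, fixed $k$ and $\log N\ll d\le N^{O(1)}$, and they hold with high probability.

For intervals on identically distributed continuous attributes, one of two simple methods is asymptotically optimal (Theorem 1). The publisher either widens every value to a range of mass about $N^{-1/m}$, or applies full $k$-anonymization. No combination of the two does better.

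For cell suppression on a grid of equally likely ranges, the entire cost arrives at once (Theorem 3). At most one value of $m$ separates an adversary who forces no suppression from one who is exactly as costly as the unbounded adversary. If $\ln d=o(\ln N/\ln\ln N)$, we also determine the loss at that one value. The jump does not occur if only $e^{o(m)}$ prescribed combinations are open to attack (Lemma 5). This gives a precise form to the explanation offered in [1].

We know of no earlier determination of the optimal loss as a function of $m$. The closest result on privacy is the sampling argument of Narayanan and Shmatikov [13], which applies to every table. In our terms, it shows that the records covered on a suitable set of $m$ attributes violate at most a fraction of about $(\ln N)/m$ of all the ranges. This conclusion is approximate, and for uniform binary data it says nothing near $m=\log_2N$.

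Short keys of random tables [5] and thresholds for random covering arrays [10] concern tables that have not been anonymized. Lemma 1 below is the usual union bound for covering arrays. For a *single fixed* generalized record, our threshold is analogous to the two-point concentration of the domination number of a random graph [9, 16], and we borrow the second moment method used there. The new difficulty is that the publisher chooses among exponentially many generalizations after seeing the data, and some of them really are anonymous.

Our result can also be read as a sparse random analogue of theorems on $m$-wise intersecting families [6], with $m$ growing. The random analogues that we know of, such as [2, 3], concern pairwise intersections.

Section 2 sets up the model and contains the main results and proofs. Section 3 evaluates the bounds for concrete population sizes, and Section 4 concludes.

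## 2 The Privacy Model

The table has entries $x_{ji}$, for records $j\le N$ and attributes $i\le d$. A generalized record is a *box* $B=B_1\times\dots\times B_d$. Attribute $i$ is *suppressed* if the range $B_i$ is its whole domain. Table 1 lists our notation.

| Notation | Definition |
|---|---|
| $m$ | Number of attributes known to the adversary, $1\le m\le d$ |
| $A(B,T)$ | Set of records $j$ with $x_{ji}\in B_i$ for all $i\in T$ |
| $A(B)$ | $A(B,\{1,\dots,d\})$, the records inside $B$ |
| $\Lambda_m$ | $m\ln(ed/m)$, an upper bound on $\ln\binom dm$ that increases with $m$ |
| whp | With probability tending to $1$ as $N\to\infty$ |

Table 1: Notation

Throughout, $d/\ln N\to\infty$ and $d\le N^{O(1)}$, and $N$ is sufficiently large. The value of $m$ may depend on $N$. The parameters $k\ge2$, $f$, $g$, $q$, $Q$, $\varepsilon$, $\delta$, $\eta$, $\rho$ and $\zeta$ are positive constants.

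**Definition 1** *A box $B$ is $k$-anonymous if $|A(B)|\ge k$. It is $k^m$-anonymous if $|A(B,T)|\ge k$ whenever $|T|\le m$. It is $m$-determined if $A(B,T)=A(B)$ for some $T$ with $|T|\le m$.*

The first condition is the bounding box condition of [1], called $(k,1)$-anonymity in [8]. There is also a stricter form. A release gives each record a box that contains it. We call the release *strictly $k^m$-anonymous* if, on every set of at most $m$ attributes, each published row coincides with at least $k-1$ others. Every box of such a release is $k^m$-anonymous, so our lower bounds on the loss apply to the strict form as well.

**Observation 1** *An $m$-determined box is $k^m$-anonymous if and only if it is $k$-anonymous.*

We assume that all entries are independent, though not necessarily identically distributed. Each attribute has a *menu* of at most $Q$ subsets of its domain, fixed in advance. A *pattern* on a set $R$ of attributes is a box that uses a menu set on each attribute of $R$ and suppresses the others. There are at most $(Q+1)^d$ patterns. A range is *narrow* if it is contained in a menu set.

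We use Hoeffding's inequality [11]: a mean of $n$ independent $[0,1]$ variables deviates from its expectation by $t$ in a given direction with probability at most $e^{-2nt^2}$. We also use the Chernoff bound for a sum $Y$ of independent indicators with mean at most $\mu$:
$$P(Y\ge\mu+t)\le \exp\left(-\frac{t^2}{2(\mu+t)}\right).\tag{1}$$
Finally, if $Y$ is binomial with parameters $n$ and $p\le g<1$, and $\mu=np\ge1$, then
$$P(Y<k)\le\sum_{t<k}\mu^t(1-p)^{n-t}\le k\left(\frac{\mu}{1-g}\right)^ke^{-\mu}.\tag{2}$$

We begin with the case in which the adversary is harmless.

**Lemma 1** *Suppose that every entry lies in each menu set of its attribute with probability at least $g$, where $g<1$. If $Ng^m\ge(1+\varepsilon)\Lambda_m$, then whp every pattern is $k^m$-anonymous.*

**Proof:** Since $\Lambda_m\ge\ln d\to\infty$, the hypothesis gives $m=O(\ln N)=o(d)$. Hence there are at most $\binom dmQ^m\le e^{(1+o(1))\Lambda_m}$ patterns on $m$ attributes. By (2), each contains fewer than $k$ records with probability at most $e^{-(1-o(1))Ng^m}$. A union bound completes the proof. ∎

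For the opposite direction we assume that the menus are *$f$-bounded* for some $f<1$. This means that every entry lies in each menu set of its attribute with probability at most $f$. Lemmas 2–4, Corollary 1 and Theorem 2 are stated under this assumption.

The assumption allows strong structure in the data. Take any binary table and flip each bit independently with probability $p\in(0,1/2]$. Then the menu $\{\{0\},\{1\}\}$ is $(1-p)$-bounded. Axis-parallel Gaussian clusters like those of [1] are covered by conditioning on the cluster labels, provided that the variances are bounded below and the menus consist of intervals of bounded length.

Given $\eta$ and a pattern on $W$, call a record *close* if it lies in more than $(f+\eta)|W|$ of the ranges on $W$. Call it *ordinary* otherwise. The next lemma shows that no choice of pattern can bring many records close.

**Lemma 2** *For all $\eta$ and $\rho$ there is a constant $s$ such that whp every pattern on at least $\rho d$ attributes has at most $s$ close records.*

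**Proof:** For a fixed pattern, the records are close independently, each with probability at most $e^{-2\eta^2\rho d}$. So some pattern has $s$ close records with probability at most $(Q+1)^dN^se^{-2\eta^2\rho sd}$. Since $\ln N=o(d)$, this tends to $0$ once $2\eta^2\rho s>\ln(Q+1)$. ∎

**Corollary 1** *Let $m\ge(1+\delta)\log_{1/f}N$. Whp every box with at least $\rho d$ narrow ranges is $m$-determined. Moreover, whp every such box that occurs in a strictly $k^m$-anonymous release occurs there at least $k$ times.*

**Proof:** Put $m_0=\lceil(1+\delta/2)\log_{1/f}N\rceil$, and choose $\eta$ with $(f+\eta)^{1+\delta/2}<f$. Given $B$, let $W$ be the set of attributes on which it is narrow. Enlarge these ranges to menu sets to obtain a pattern on $W$.

Draw $m_0$ attributes from $W$ independently and uniformly. The expected number of ordinary records that lie in all the drawn ranges is at most $N(f+\eta)^{m_0}=o(1)$. By Lemma 2, there is therefore a set $T_0$ of at most $m_0$ attributes with $|A(B,T_0)|\le s$. For each record of $A(B,T_0)\setminus A(B)$, add an attribute on which it lies outside $B$. The resulting set determines $B$ and has size at most $m_0+s\le m$.

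For the second claim, consider instead the records of $A(B,T_0)$ whose published rows differ from $B$. For each of them, add an attribute on which the row differs. A row that coincides with $B$ on the resulting set belongs to a record of $A(B,T_0)$, and so it equals $B$. There must be at least $k$ such rows. ∎

These statements hold for all boxes simultaneously, so they apply to every anonymization algorithm. They already settle the case of arbitrary intervals. Define the *loss* of a box of intervals as the average probability mass of its $d$ ranges. Let $\ell_j(k,m)$ be the infimum of the loss over the $k^m$-anonymous boxes of intervals that contain record $j$.

**Theorem 1** *Let the entries be drawn independently from a continuous distribution on the line. For any $m=m(N)$, whp all records $j$ satisfy*
$$\ell_j(k,m)=\min\left\{N^{-1/m},\ \frac{k-1}{k+1}\right\}+o(1),$$
*with an error term that is uniform in $j$.*

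**Proof:** Applying the distribution function, we may assume that the entries are uniform on $[0,1]$. By passing to subsequences, we may also assume that $N^{-1/m}\to\varphi\in[0,1]$. Put $a=(k-1)/(k+1)$ and $\tau=\min\{\varphi,a\}$.

The range of $k$ uniform points has mean $a$. By Hoeffding's inequality and a union bound over at most $N^k$ sets, whp the bounding box of *every* set of $k$ records has loss $a+o(1)$. In particular, $\ell_j(k,m)\le a+o(1)$.

Suppose that $\varphi<1$, and take $\varphi<g'<g<1$ with $g$ rational. Cover $[0,1]$ by a finite menu of subintervals of length $g$. Since $N^{-1/m}\le g'$, we have $m\le\log_{1/g'}N$. Hence $Ng^m\ge N^{1-\ln g/\ln g'}$, which is much larger than $\Lambda_m=O(\ln^2N)$. Lemma 1 gives $\ell_j(k,m)\le g$ for all $j$. Letting $g$ decrease to $\varphi$ completes the upper bound.

For the lower bound, assume that $\tau>0$, and take $\eta<\tau/4$ with $1/\eta$ an integer. Put $f=\tau-\eta$. Let the menu consist of the closed intervals of length at most $f$ whose endpoints are multiples of $\eta$.

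Suppose that a $k^m$-anonymous box has loss at most $\tau-4\eta$. By Markov's inequality, at least $\eta d$ of its ranges have length at most $\tau-3\eta$. Rounding their endpoints outward shows that these ranges are narrow. Since $N^{-1/m}\ge f+\eta/2$, we have $m\ge(1+\delta)\log_{1/f}N$ for a constant $\delta>0$.

By Corollary 1 and Observation 1, the box contains $k$ records. Its loss is then at least $a-o(1)$, which is a contradiction. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

Corollary 1 locates the transition only to within $\delta\log_{1/f} N$ attributes. We will now locate it to within a single attribute. Randomly drawn attributes no longer suffice. Near the threshold a typical combination still covers many records, and we must show that one of the rare exceptions survives every choice of the publisher.

Fix $\rho\le1$ and $\varepsilon$. Put $r=\lfloor\rho d\rfloor$ and $L=\lceil6\log_{1/f}\ln N\rceil$, so that $f^L\le(\ln N)^{-6}$. Our condition on $m\le r$ will be
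$$Nf^m\le\ln\binom rm-\varepsilon m-4L\ln d.\tag{3}$$

**Observation 2** *If $m=\Theta(\ln N)$, the right side of (3) is $(1+o(1))\Lambda_m$.*

Indeed, $d/m\to\infty$, so Stirling's formula gives
$$\ln\binom rm=m\ln(e\rho d/m)-o(m).\tag{4}$$
Also $m=o(\Lambda_m)$, and $L\ln d=L\ln(d/m)+L\ln m=o(\Lambda_m)$.

In particular, $\lceil\log_{1/f}N\rceil$ satisfies (3). In the next two lemmas, $m$ denotes the *least* positive integer that satisfies (3), and $\lambda=Nf^m$. Then $\lambda\le m\ln d=O(\ln^2N)$, and therefore $m=(1+o(1))\log_{1/f}N$.

**Lemma 3** *Whp both of the following hold.*

*(i) Every pattern on $m-L$ attributes contains at most $f^{-L}(\lambda+1)$ records.*

*(ii) Every pattern on $m$ attributes contains at most $\ln^3N$ records.*

**Proof:** There are at most $(Qd)^m=e^{O(\ln^2N)}$ patterns of each kind. For (i), apply (1) with $\mu=f^{-L}\lambda$ and $t=f^{-L}$. The failure probability for one pattern is at most $\exp(-f^{-L}/(2\lambda+2))=e^{-\Omega(\ln^4N)}$. For (ii), the choice $\mu=\lambda$ and $t=\ln^3N-\lambda$ gives $e^{-\Omega(\ln^3N)}$. ∎

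We now fix the remaining constants. Put $\eta=(f^{8/9}-f)/2$, and choose $\zeta\le1/4$ with $1-2\zeta\ge e^{-\varepsilon/2}$. Let $s$ be given by Lemma 2 for $\eta$ and $\rho/2$, and put $n=m-L-s$.

The attack has three parts. A set $U$ of $s$ attributes removes the unwanted close records. A set $V$ of $L$ attributes supplies fresh randomness. A set $P$ of $n$ attributes is then chosen so that the three sets together remove every ordinary record.

**Lemma 4** *Fix a pattern $B$ on $R$ and subsets $W,U,V\subseteq R$ with $|W|=\lceil(1-\zeta)r\rceil$, $|U|=s$, $|V|=L$ and $V\cap(W\cup U)=\emptyset$. Define ordinary records by the restriction of $B$ to $W$. Condition on any values of the columns in $W\cup U$ for which the restrictions of $B$ to subsets of $W\cup U$ satisfy (i) and (ii).*

*Then, with conditional probability at least $1-e^{-cm}$, there is an $n$-set $P\subseteq W\setminus U$ such that $A(B,U\cup P\cup V)$ contains no ordinary record. Here $c>0$ depends only on $f$ and $\varepsilon$.*

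**Proof:** Write $w=|W\setminus U|$. For each $n$-set $P\subseteq W\setminus U$, let $S_P$ be the set of ordinary records in $A(B,U\cup P)$. These sets are fixed by the conditioning. Each record $j$ belongs to $A(B,V)$ independently, with some probability $p_j\le f^L$. Define
$$Y_P=\prod_{j\in S_P}\frac{\mathbf 1[j\notin A(B,V)]}{1-p_j},$$
and let $Z$ be the average of $Y_P$ over all $P$. The required set exists if $Z>0$.

We have $E[Y_P]=1$ and $E[Y_PY_{P'}]=\prod_{j\in S_P\cap S_{P'}}(1-p_j)^{-1}$. Put $\beta=-\ln(1-f^L)\le f^L/(1-f^L)$. By Chebyshev's inequality, the probability that $Z=0$ is at most
$$\operatorname{var}[Z]\le E_{P,P'}\left[e^{\beta|S_P\cap S_{P'}|}-1\right],\tag{5}$$
where $P$ and $P'$ are independent uniform $n$-subsets of $W\setminus U$. We split this expectation according to $h=|P'\setminus P|$.

*Case $h<L$.* By (i), and since $f^L\lambda\to0$,
$$\beta|S_P\cap S_{P'}|\le\frac{\lambda+1}{1-f^L}\le\lambda+2.$$
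The set $P'$ arises from $P$ by fewer than $L$ exchanges, so this case has probability at most $d^{2L}/\binom wn$. Since $w-m\ge(1-2\zeta)r$,
$$\binom wn\ge d^{-L-s}\binom wm\ge d^{-L-s}(1-2\zeta)^m\binom rm.$$
By (3), the contribution to (5) is at most
$$\exp\left(\lambda+2+(3L+s)\ln d+\frac{\varepsilon m}2-\ln\binom rm\right)\le e^{-\varepsilon m/2}.$$

In the remaining cases, $U\cup P\cup P'$ has $m-L+h\ge m$ attributes. By (ii), $\beta|S_P\cap S_{P'}|\le\beta\ln^3N=o(1)$. The quantity averaged in (5) is therefore at most $1$, and it is $0$ when $S_P\cap S_{P'}$ is empty.

*Case $L\le h<n/2$.* Here $P'$ contains more than half of $P$. This has probability at most $2^n(n/w)^{n/2}$, which is at most $e^{-m}$ because $w/n\to\infty$.

*Case $h\ge n/2$.* Given $h$, the union $P\cup P'$ is a uniform $(n+h)$-subset of $W\setminus U$. An ordinary record lies in at most $(f+\eta)|W|\le(f+2\eta)w=f^{8/9}w$ of the ranges on $W\setminus U$. Hence $S_P\cap S_{P'}$ is nonempty with probability at most
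$$N\left(f^{8/9}\right)^{3n/2}=Nf^{4n/3}=N^{-1/3+o(1)}.$$

Since $m=(1+o(1))\log_{1/f}N$, the three contributions add up to at most $e^{-cm}$. ∎

A failure probability of $e^{-cm}$ is far too large for a union bound over $(Q+1)^d$ patterns. However, each attempt uses only $L=O(\ln\ln N)$ fresh columns. We can therefore make on the order of $d/L$ independent attempts.

**Theorem 2** *Let the entries be independent and the menus $f$-bounded. If $m$ satisfies (3), then whp every pattern on at least $\rho d$ attributes is $m$-determined. The same conclusion holds if $Nf^m\le(1-\varepsilon)\Lambda_m$.*

**Proof:** The conclusion is preserved when $m$ increases, so let $m$ be the least solution of (3). Fix a pattern $B$ on a set $R$ with $|R|\ge\rho d$, and fix an $s$-set $U\subseteq R$. Let $W$ consist of the first $\lceil(1-\zeta)r\rceil$ attributes of $R$. Fix $t=\lfloor\zeta r/(2L)\rfloor$ disjoint $L$-sets $V_1,\dots,V_t$ in $R\setminus(W\cup U)$. None of these choices depends on the data.

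Call the pair $(B,U)$ *bad* if the columns in $W\cup U$ satisfy the hypothesis of Lemma 4, but its conclusion fails for every $V_u$. Given those columns, the $t$ failures are independent. Thus the pair is bad with probability at most $e^{-cmt}$. Since $m/L\to\infty$, we have $mt/d\to\infty$. There are at most $(Q+1)^dd^s=e^{O(d)}$ pairs, so whp none of them is bad.

Assume this, together with the conclusions of Lemmas 2 and 3, and consider any such pattern $B$. Since $|W|\ge\rho d/2$, at most $s$ records are close. Choose an $s$-set $U\subseteq R$ that contains, for each close record outside $A(B)$, an attribute on which that record lies outside $B$.

The pair $(B,U)$ is not bad, so some set $T=U\cup P\cup V_u$ of $m$ attributes excludes all ordinary records. Through $U$, it also excludes the close records outside $A(B)$. Hence $A(B,T)=A(B)$.

For the last claim, take the least $m$ with $Nf^m\le(1-\varepsilon)\Lambda_m$. It is at most $\lceil\log_{1/f}N\rceil$ and satisfies $Nf^m=O(\ln^2N)$, so it is $\Theta(\ln N)$. By Observation 2, it satisfies (3). ∎

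We now specialize to *grid data*, as in the first analysis of [1]. Each entry falls independently into one of $q\ge2$ equally likely ranges. These ranges form the menu, and $f=1/q$. Each cell is either published as its range or suppressed. Let $\kappa_j(k,m)$ be the largest fraction of attributes kept by a $k^m$-anonymous pattern that contains record $j$.

**Theorem 3** *For grid data and any fixed $\varepsilon\le1/3$, the following hold whp.*

*(a) If $Nf^m\ge(1+\varepsilon)\Lambda_m$, then $\kappa_j(k,m)=1$ for every $j$.*

*(b) If $Nf^m\le(1-\varepsilon)\Lambda_m$, then for every $j$*
$$\kappa_j(k,m)=\kappa_j(k,d)=f^{k-1}+o(1).$$

*(c) At most one $m$ satisfies neither hypothesis. If $\ln d=o(\ln N/\ln\ln N)$, then for that $m$*
$$\frac1N\sum_j\kappa_j(k,m)=\max\left\{f^{k-1},\ \min\left\{1,\ \frac m{ed}\,e^{Nf^m/m}\right\}\right\}+o(1).$$

**Proof:** Part (a) is Lemma 1.

(b) Any $k$ given records agree on an attribute with probability $f^{k-1}$. By Hoeffding's inequality and a union bound, whp every set of $k$ records agrees on a fraction $f^{k-1}+o(1)$ of the attributes. This gives the value of $\kappa_j(k,d)$.

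Clearly $\kappa_j(k,m)\ge\kappa_j(k,d)$. An optimal $k^m$-anonymous pattern therefore keeps at least $\rho d$ attributes, where $\rho=f^{k-1}/2$. By Theorem 2 and Observation 1 it is $k$-anonymous, which proves the equality.

(c) The ratio $Nf^m/\Lambda_m$ falls by a factor of at least $2$ when $m$ increases by one, and $(1+\varepsilon)/2\le1-\varepsilon$. So there is at most one exceptional $m$. It satisfies $m=(1+o(1))\log_qN$ and $Nf^m=O(\ln^2N)$.

Define $\rho^*$ by $Nf^m=m\ln(e\rho^*d/m)$, so that $\rho^*=\frac m{ed}e^{Nf^m/m}$. By passing to subsequences, assume that $\rho^*\to\rho_0\in[0,\infty]$.

First let $\max\{\rho_0,f^{k-1}\}<\rho<1$. Then $Nf^m\le m\ln(e\rho d/m)-\Omega(m)$. The extra assumption on $d$ gives $L\ln d=o(m)$. By (4), condition (3) holds with some positive constant in place of $\varepsilon$. By Theorem 2, a $k^m$-anonymous pattern on at least $\rho d$ attributes would be $k$-anonymous. This is impossible because $\rho>f^{k-1}$, and the upper bound follows.

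Now let $\rho<\min\{1,\rho_0\}$, and keep the first $r=\lfloor\rho d\rfloor$ attributes of a given record. Apply (2) to the other $N-1$ records. The resulting pattern fails to be $k^m$-anonymous with probability at most
$$\binom rm\exp\left(-Nf^m+O(\ln\ln N)\right)=e^{-\Omega(m)}.$$
By Markov's inequality, whp all but $o(N)$ records have $\kappa_j(k,m)\ge\rho-o(1)$. Together with $\kappa_j(k,m)\ge\kappa_j(k,d)$, this proves the lower bound. ∎

The same jump occurs for strict releases. In case (a), the unsuppressed table is strictly $k^m$-anonymous. In case (b), no strict release keeps more than a fraction $f^{k-1}+o(1)$ of the cells. This fraction is attained by splitting the records into fixed groups of $k$, with one group possibly larger, and suppressing the disagreements within each group.

Finally, we show that the jump needs exponentially many combinations.

**Lemma 5** *Consider grid data with $m=(\alpha+o(1))\log_qN$ for a constant $\alpha>1$. Let $\mathcal T$ be a family of $e^{o(m)}$ sets of $m$ attributes, fixed in advance. For every $\rho<1/\alpha$ there is a set $R$ of at least $\rho d$ attributes such that whp the table, with all other attributes suppressed, is $k$-anonymous on each $T\in\mathcal T$.*

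**Proof:** Take $\rho<\rho'<\rho''<1/\alpha$, and put each attribute into $R$ independently with probability $\rho'$. By Hoeffding's inequality and a union bound, some outcome has $|R|\ge\rho d$ and $|R\cap T|\le\rho''m$ for all $T\in\mathcal T$. The sets $R\cap T$ carry at most $N^{1+o(1)}$ patterns in total. Each contains at least $N^{1-\alpha\rho''-o(1)}$ records in expectation. By (2), whp each contains at least $k$. ∎

For example, take $q=2$, $k=5$ and $m\approx1.1\log_2N$. Against $e^{o(m)}$ prescribed combinations, the publisher can asymptotically keep 90% of the cells. Against all combinations of the same size, the optimum is 6.25%.

## 3 Numerical Analysis

We report no experiments. This section evaluates our formulas at the two population sizes used in [1].

The first two numerical columns of Table 2 give the largest $m$ with $N2^{-m}\ge\Lambda_m$, which locates the jump for two ranges per attribute. The last two give $\ln N/\ln\frac{k+1}{k-1}$. Beyond this value of $m$, the formula of Theorem 1 shows no gain from bounding the adversary.

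| $N$ | Grid, $d=10^3$ | Grid, $d=10^6$ | Intervals, $k=2$ | Intervals, $k=5$ |
|---|---|---|---|---|
| $3\cdot10^8$ | 21 | 20 | 17.8 | 48.1 |
| $6\cdot10^9$ | 25 | 24 | 20.5 | 55.5 |

Table 2: Critical number of known attributes according to the asymptotic formulas

The error terms in our proofs are not small at these sizes, so the table is only indicative. A cruder argument gives a guarantee for finite tables. It counts a configuration closely related to the hollow stars of [4].

**Lemma 6** *For grid data with $q=2$ and any $N$, $d$ and $t$, the probability that some pattern is not $(t-1)$-determined is at most $\left(2edN/(t2^t)\right)^t$.*

**Proof:** Let $B$ be such a pattern, and let $T$ be minimal with $A(B,T)=A(B)$. Then $|T|\ge t$. By minimality, each $i\in T$ has a record that lies outside $B$ on $i$ and inside $B$ on the rest of $T$. These records are distinct. Keep $t$ of these attributes and their $t$ records. The pattern then prescribes all $t^2$ entries of this subtable. The expected number of such configurations is at most $\binom dt2^tN^t2^{-t^2}$, which gives the bound. ∎

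Take $N=3\cdot10^8$, $d=1000$ and $k\le5$. There are fewer than $e^{114.1}$ patterns on 21 attributes. Each has mean occupancy about $143.05$, and it contains fewer than five records with probability below $e^{-126.3}$. For $t=36$, the bound of Lemma 6 is below $10^{-6}$.

Hence, with probability above $1-10^{-5}$, an adversary who knows 21 attributes forces no suppression, while one who knows 35 forces exactly as much as one who knows all 1000.

## 4 Conclusions and Summary

For the random tables studied here, the full cost of high dimensional anonymization is incurred once the adversary may combine $O(\log N)$ attributes. Under cell suppression on a uniform grid, at most one value of $m$ lies between no cost and full cost. Under interval generalization, the publisher can do asymptotically no better than choose between uniform coarsening and ordinary $k$-anonymization. The reason is that a generalization can be tailored to only a bounded number of records. The adversary spends one attribute on each of those that it does not cover, and the remaining attributes remove everyone else.

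Several cases remain open. We have assumed independent entries and constant $f$, so very sparse market basket data, such as that treated in [7], is not covered. For strict releases, Theorem 1 gives only a lower bound on the loss. The attack in Corollary 1 is easy to find from the true table, but the attack in Theorem 2 is only shown to exist. We do not know whether it can be found in polynomial time at the exact threshold.
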